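# Cross-Validation and Mean-Square Stability: A Proof by Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kale, Kumar, and Vassilvitskii showed that $k$-fold cross-validation reduces the variance of the generalization error of a mean-square stable learning algorithm. We prove their theorem, with the same constant, from one elementary identity. The generalization error centers a loss over its *test* example, while stability controls the same loss centered over a *training* example. When two losses from different folds are multiplied, the two centerings can be exchanged without changing the expectation. The Cauchy–Schwarz inequality then finishes the proof. The argument needs neither the Efron–Stein inequality of the original proof nor the second differences and loss stability of later ones. It applies to asymmetric algorithms and unbounded losses, and gives a bound that is attained for every number and size of folds.

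**Keywords:** cross-validation, stability, variance reduction.

## 1 Introduction

The error rate of a learned hypothesis is usually estimated on examples withheld from training. In $k$-fold cross-validation, the sample is cut into $k$ parts, each part is withheld in turn, and the $k$ estimates are averaged. Let $V$ be the variance of the gap between one such estimate and the error rate it estimates. If the $k$ gaps were uncorrelated, their average would have variance $V/k$. In general they are correlated, because an example that tests one hypothesis helps to train all the others.

Blum, Kalai, and Langford [2] proved that the variance of the average never exceeds $V$. Kale, Kumar, and Vassilvitskii [7, Theorem 2] quantified the gain: for a $\beta$-mean-square stable algorithm, the variance is at most

$$
\frac Vk+\Big(1-\frac1k\Big)\sqrt{\frac{\beta V}{2}}. \tag{1}
$$

This paper gives a simpler proof of their theorem.

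### 1.1 Stability and earlier proofs

The task is to bound the covariance between two folds. The proof in [7] conditions on all but one fold and uses the laws of total covariance and total variance. It then passes from resampling a whole fold to resampling one example by Steele's form of the Efron–Stein inequality [11].

Kumar, Lokshtanov, Vassilvitskii, and Vattani [8] found a better route, which considers one example from each fold. They center each loss by subtracting the error rate, and write the covariance as the expected product of the *changes* in two centered losses [8, Lemma 5]. These changes are measured by a new parameter, *loss stability*, which a separate lemma compares with mean-square stability [8, Lemma 2]. Feldman and Vondrák [6] and Bousquet, Klochkov, and Zhivotovskiy [3, Section 5] use the same kind of product formula for uniformly stable algorithms.

Short recent versions of this argument appear in Zou, Rahnama Rad, and Maleki [12, Section 2.3], Pintelas [10, Proposition 1], and Du, Liu, Li, and Guo [5, equation (4)]. The last is the closest to ours. It was written for another purpose, but combined with the comparison of the two stability notions it gives the simplest earlier proof of (1) that we know. Section 5.1 sets that proof beside ours.

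### 1.2 Contributions

We write the covariance directly in terms of the two quantities that mean-square stability bounds. One identity, checked by multiplying out a product, replaces both the product formula and the comparison lemma. We never need to ask how a centered loss changes with the training set.

The identity is known in probability. It is the two-coordinate case of the covariance formula for the divergence in the discrete Malliavin calculus of Decreusefond and Halconruy [4]. We prove it from scratch and use none of that theory. The reduction to a pair of examples comes from [8], as does the insight that the excess variance is $O(\beta)$. Our contribution is the shorter proof obtained by applying the identity to the losses themselves.

## 2 Preliminaries

We largely keep the notation of [7]. Examples are drawn independently from a distribution $\mathcal D$. A learning algorithm $\mathcal A$ maps a sequence $S$ of examples to a hypothesis $\mathcal A(S)$, which may depend on the order of the sequence.

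**Error rate.** A hypothesis $h$ has loss $\ell_h(z)$ on an example $z$, and error rate $\bar\ell_h=\mathbb E_{z\sim\mathcal D}[\ell_h(z)]$. We assume only that $\ell_{\mathcal A(S)}(z)$ is a square-integrable function of $(S,z)$. This includes the bounded losses of [7].

**Cross-validation.** Let $k\ge2$, $n\ge1$, and $m=nk$. The sample is $U=(z_1,\dots,z_m)$, and its positions are partitioned into folds $T_1,\dots,T_k$ of size $n$. The hypothesis $h_i$ is trained on the $m-n$ examples outside $T_i$. For $a\in T_i$, write $L_a=\ell_{h_i}(z_a)$. The generalization errors are

$$
\mathtt{gen}_i=\frac1n\sum_{a\in T_i}\big(L_a-\bar\ell_{h_i}\big),
\qquad
\mathtt{gen}_{\mathtt{cv}}=\frac1k\sum_{i=1}^k\mathtt{gen}_i .
$$

Each $\mathtt{gen}_i$ has mean zero, and its distribution depends neither on $i$ nor on the partition. We denote its variance by $V$. We treat the partition as fixed. A partition drawn independently of the data is handled by conditioning on it.

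**Centering.** For a function $X$ of $U$, let $\mathbb E_aX$ be its average over $z_a$ with the other examples held fixed, and put

$$
D_aX=X-\mathbb E_aX .
$$

If $a\in T_i$, then $h_i$ does not depend on $z_a$, so $\mathbb E_aL_a=\bar\ell_{h_i}$. Therefore

$$
\mathtt{gen}_i=\frac1n\sum_{a\in T_i}D_aL_a . \tag{2}
$$

## 3 Mean-square stability

**Definition 1 (Mean-square stability [7]).** *The algorithm $\mathcal A$ is $\beta$-mean-square stable if, for every position $t$ of the training sequence,*

$$
\mathop{\mathbb E}_{S,z,z'}\Big[\big(\ell_{\mathcal A(S)}(z)-\ell_{\mathcal A(S^{t,z'})}(z)\big)^2\Big]\le\beta .
$$

*Here $S$ consists of $m-n$ independent examples, $z$ and $z'$ are two further independent examples, and $S^{t,z'}$ is $S$ with $z'$ in position $t$.*

In our notation, the definition says that

$$
\mathbb E\big[(D_bL_a)^2\big]\le\frac\beta2
\qquad\text{whenever $a$ and $b$ lie in different folds.} \tag{3}
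$$

Indeed, $z_b$ is then a training example for $L_a$. Let $L_a'$ be the loss after $z_b$ is redrawn. Given the other examples, $L_a$ and $L_a'$ are independent and identically distributed with mean $\mathbb E_bL_a$. Hence $2\,\mathbb E[(D_bL_a)^2]=\mathbb E[(L_a-L_a')^2]\le\beta$.

**Remark 1.** The definition in [7] calls the training size $m$, and the proof there applies it to training sets of size $m-n$. We have made this size explicit. It is the only size at which cross-validation runs the algorithm.

## 4 Variance reduction via exchange

Formula (2) involves $D_aL_a$, whereas (3) bounds $D_bL_a$. The following identity takes us from one to the other.

**Lemma 1 (Exchange).** *For $a\ne b$ and square-integrable functions $X,Y$ of $U$,*

$$
\mathbb E[D_aX\cdot D_bY]=\mathbb E[D_bX\cdot D_aY].
$$

*Proof.* It suffices to prove this with all examples except $z_a$ and $z_b$ held fixed. Then $\mathbb E_aX$ depends only on $z_b$, and $\mathbb E_bY$ only on $z_a$. Since $z_a$ and $z_b$ are independent, multiplying out gives

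$$
\mathbb E\big[(X-\mathbb E_aX)(Y-\mathbb E_bY)\big]
=\mathbb E[XY]-\mathbb E[\mathbb E_aX\cdot\mathbb E_aY]-\mathbb E[\mathbb E_bX\cdot\mathbb E_bY]+\mathbb E[X]\,\mathbb E[Y].
$$

The right side is symmetric in $a$ and $b$. $\square$

We can now prove the theorem of [7], together with a sharper intermediate bound.

**Theorem 1.** *If $\mathcal A$ is $\beta$-mean-square stable and $V=\mathbf{var}[\mathtt{gen}_1]$, then*

$$
\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]
\;\le\;\frac Vk+\Big(1-\frac1k\Big)\min\Big\{V,\frac\beta2\Big\}
\;\le\;\frac Vk+\Big(1-\frac1k\Big)\sqrt{\frac{\beta V}{2}} .
$$

*Proof.* Let $i\ne j$, $a\in T_i$, and $b\in T_j$. By Lemma 1, Cauchy–Schwarz, and (3),

$$
\mathbb E[D_aL_a\cdot D_bL_b]=\mathbb E[D_bL_a\cdot D_aL_b]\le\frac\beta2 . \tag{4}
$$

By (2), averaging over $a$ and $b$ gives $\mathbb E[\mathtt{gen}_i\,\mathtt{gen}_j]\le\beta/2$. Cauchy–Schwarz also gives $\mathbb E[\mathtt{gen}_i\,\mathtt{gen}_j]\le V$. So in

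$$
\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]=\frac1{k^2}\sum_{i,j}\mathbb E[\mathtt{gen}_i\,\mathtt{gen}_j],
$$

the $k$ diagonal terms equal $V$, and the other $k(k-1)$ terms are at most $\min\{V,\beta/2\}\le\sqrt{\beta V/2}$. $\square$

**Remark 2.** Probabilistic hypotheses are covered by letting $\ell_h(z)$ be the expected loss, as in [7]. For a randomized algorithm, use the same seed for both runs in Definition 1. The proof is unchanged, with the seeds held fixed in $\mathbb E_a$ and in the proof of Lemma 1.

## 5 Discussion of the proof and the bound

The proof is complete, and nothing in this section is needed for it.

### 5.1 Comparison with earlier proofs

Write $\|X\|=\mathbb E[X^2]^{1/2}$. In our notation, the shortest form of the argument descending from [8] is

$$
\begin{aligned}
\mathbb E[D_aL_a\cdot D_bL_b]
&=\mathbb E[D_bD_aL_a\cdot D_aD_bL_b] &&\text{(product formula, as in [5])}\\
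&\le\|D_bD_aL_a\|\,\|D_aD_bL_b\| &&\text{(Cauchy–Schwarz)}\\
&\le\|D_bL_a\|\,\|D_aL_b\| &&\text{(comparison of stability notions).}
\end{aligned}
$$

The first line inserts a second difference into each factor, which requires showing that three cross terms vanish. The third line removes the original difference from each factor, which requires commuting the two centerings and showing that centering cannot increase a second moment. Our argument is

$$
\begin{aligned}
\mathbb E[D_aL_a\cdot D_bL_b]
&=\mathbb E[D_bL_a\cdot D_aL_b] &&\text{(Lemma 1)}\\
&\le\|D_bL_a\|\,\|D_aL_b\| &&\text{(Cauchy–Schwarz).}
\end{aligned}
$$

From this point both arguments finish in the same way. The earlier one is already short, and the two are closely related. The saving is that Lemma 1 takes no more work than the product formula alone, while the second differences and the comparison lemma disappear.

The choice of difference also matters for the constant. If the product formula is written with a redrawn example, as in [3, 8], a direct application of Cauchy–Schwarz bounds the covariance by $\beta$ rather than $\beta/2$. That does not imply (1) when $\beta/2<V<2\beta$. The bound in [12] assumes stability under deletion of an example, which is a different hypothesis.

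**Remark 3.** Nachum, Urbanke, and Weinberger [9, Section 3] describe the main theorem of [7] as erroneous. We do not assess their objection here. The printed proof in [7] does interchange the names $\mathtt{gen}_1$ and $\mathtt{gen}_2$: with $T'$ the second fold, it is $\mathtt{gen}_2$ that has mean zero over $T'$. Theorem 1 is independent of that proof, and shows that the statement is correct when stability is read as in Remark 1.

### 5.2 Tightness

Since (4) contains only one inequality, its slack can be read off. Suppose that $\mathcal A$ is symmetric and that $\beta$ is the smallest constant allowed in Definition 1, so that (3) is an equality. Applying $xy=\frac12(x^2+y^2)-\frac12(x-y)^2$ to the middle term of (4) gives, for any $a\in T_1$ and $b\in T_2$,

$$
\mathbf{cov}(\mathtt{gen}_1,\mathtt{gen}_2)=\frac\beta2-\frac12\,\mathbb E\big[(D_bL_a-D_aL_b)^2\big]. \tag{5}
$$

Thus the covariance equals $\beta/2$ exactly when each of the two examples has the same effect on the other's loss. This happens for a linear rule fitted to pure noise, an example also used in [5].

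**Lemma 2.** *For every $k\ge2$ and $n\ge1$, there are a distribution, a bounded loss, and a symmetric algorithm with $V>0$ for which the first inequality of Theorem 1 is an equality. For $k=2$, both inequalities are equalities.*

*Proof.* Let the labels $y_a$ be independent uniform signs, and put $N=m-n$. The algorithm outputs the mean $w$ of its $N$ training labels. Its loss on a label $y$ is $1-wy\in[0,2]$.

Replacing a training label $y_b$ by $y_b'$ changes this loss by $y(y_b-y_b')/N$, so $\beta=2/N^2$. For $a$ and $b$ in different folds,

$$
D_bL_a=-\frac{y_ay_b}{N}=D_aL_b .
$$

By (5), any two folds therefore have covariance $\beta/2$. Finally, $-\mathtt{gen}_1$ is the product of the mean of $N$ signs and the mean of $n$ other signs. Hence $V=1/(Nn)=(k-1)\beta/2$, which is at least $\beta/2$ and equals it when $k=2$. $\square$

### 5.3 Consequences

Put $\sigma^2=nV$, which is the expected variance of the loss of a trained hypothesis on a fresh example. When $\sigma>0$, Theorem 1 gives

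$$
\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]\le\frac Vk\Big(1+\frac{(m-n)\beta}{2\sigma^2}\Big).
$$

The variance is thus at most $(1+o(1))V/k$ when $\beta=o(\sigma^2/m)$, and is $O(V/k)$ when $\beta=O(\sigma^2/m)$. These rates agree with those that follow from [8].

Although the proof avoids loss stability, it also yields the bound in terms of that parameter. Loss stability is the mean-square stability of the centered loss $\ell_h(z)-\bar\ell_h$ (see [8] or [1, Definition 1]). Centering the loss changes no $\mathtt{gen}_i$, so Theorem 1 holds with the loss stability in place of $\beta$.

## 6 Conclusions and open problems

Given two examples in different folds, each is the test example of one loss and a training example of the other. Exchanging the two centerings turns the covariance of the generalization errors into an expected product whose factors are bounded by the definition of mean-square stability.

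The exchange concerns products of two factors, so it does not address the question in [7] about higher moments. It would be interesting to find an equally direct argument for the fourth moment, under a fourth-moment stability assumption.
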